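# Beyond Support Estimation: The Exact Minimax Risk of Boundary Outlier Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic outliers are made by perturbing inlier embeddings and are then labeled as out-of-distribution. We determine how often this label must be wrong. The inlier region is an arbitrary measurable subset of the unit sphere in $\mathbb R^m$, of measure at most $\alpha$, seen through $n$ uniform samples. A generator must turn a fresh inlier into a point at cosine at least $\rho$ from it, and its outputs may not be much more concentrated than the data. For $m^k\ll n\ll m^{k+1}$, we prove that the minimax probability of producing an inlier converges to
$$\Pr\big(\xi'\le\Phi^{-1}(\alpha)\ \big|\ \xi\le\Phi^{-1}(\alpha)\big),$$
where $\xi,\xi'$ are standard Gaussians of correlation $\rho^{k+1}$. The same law holds for binary codes when $k\ge1$. Generation therefore has polynomial sample complexity, with an explicit exponent, on a class where detection needs exponentially many samples. The optimal generator composes Sinkhorn couplings with one random perturbation. Its analysis rests on a higher-order form of Borell's inequality and of the Majority is Stablest theorem.

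## 1 Introduction

Outlier synthesis supplies negative examples when only normal data are available. A useful negative is close to a real inlier, but the closer it is, the more likely it is to be an inlier itself. Every synthesis method makes this trade-off, and its only information about the inlier region is a finite sample.

Existing methods rank perturbations by an estimated support score [2, 3, 4]. Sun and Liu [1] introduce Sinkhorn Boundary Outlier Generation (SBOG), whose score is an entropic transport energy, and prove that their sampler tracks its population counterpart. They point out that this does not establish agreement with a boundary defined independently of the score. This leaves a basic question open: how reliably can *any* method cross the true boundary, and how much data does it need?

We formalize the three requirements that [1] places on an outlier. It should leave the inlier region, stay anchored to its source, and remain valid for the decoder. We assume no smoothness, convexity or low-dimensional structure of the inlier region, so the region cannot be estimated. The generation problem nevertheless has an exact solution in high dimension: each factor of $m$ in the sample size multiplies the effective correlation between anchor and output by $\rho$. Our contributions are the following.

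- We determine the limiting minimax risk between any two consecutive integer powers of $m$ (Theorem 3.5). This gives the sample complexity up to a constant factor (Corollary 3.6).
- We construct a generator that attains this risk (Algorithm 1). It processes every anchor and needs no knowledge of the inlier region or its volume.
- We prove that a function uncorrelated with all polynomial threshold functions of degree $k$ is no more stable at correlation $\rho$ than a halfspace is at correlation $\rho^{k+1}$ (Theorem 3.3). The case $k=0$ is Borell's inequality.

## 2 Preliminaries

### 2.1 Noise Stability and Sinkhorn Couplings

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For standard Gaussians $\xi,\xi'$ of correlation $\theta$, put
$$\Gamma_\theta(s,t)=\Pr\big(\xi\le\Phi^{-1}(s),\ \xi'\le\Phi^{-1}(t)\big).$$
This function is continuous, and strictly increasing in $\theta$ for $s,t\in(0,1)$. For $\theta\ge0$ it is concave in each of $s$ and $t$.

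On standard Gaussian space or the uniform cube $\{\pm1\}^m$, define $T_\rho$ by $\langle f,T_\rho g\rangle=\mathbb Ef(x)g(x')$. Here the coordinate pairs are independent and have correlation $\rho$. The operator multiplies the $j$-th Hermite or Fourier level by $\rho^j$.

The latent space $\mathcal Z$ is either the sphere $S^{m-1}$ or the scaled cube $\{\pm m^{-1/2}\}^m$. It carries the uniform measure $\omega$, which plays the role of the decoder's prior, and the cosine cost $d(x,y)=1-x\cdot y$. We use three known results.

- **(F1) Borell's inequality** [7], [8, Theorem 1.2]. For $[0,1]$-valued $f,g$ on Gaussian space, $\langle f,T_\rho g\rangle\le\Gamma_\rho(\mathbb Ef,\mathbb Eg)$.
- **(F2) Hypercontractivity** [10]. On Gaussian space and the cube, $\langle f,T_\rho g\rangle\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. Polynomials of degree at most $j$ satisfy $\|F\|_r\le(r-1)^{j/2}\|F\|_2$ for $r\ge2$.
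- **(F3) Transport inequalities** [11, 12]. The optimal $d$-cost between a probability measure $\mu$ and $\omega$ is at most $\mathrm{KL}(\mu\|\omega)/(m-2)$ on the sphere, and at most $\sqrt{2\,\mathrm{KL}(\mu\|\omega)/m}$ on the cube.

The *Sinkhorn coupling* [13] of $\mu$ and $\omega$ minimizes $\int d\,\mathrm d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\omega)$ over all couplings $\pi$. We take $\varepsilon=m^{-2}$. On any of these spaces, the degree-$k$ discrepancy of $f$ is
$$\Delta_k(f)=\sup_{\deg F\le k}\big|\mathrm{Cov}(f,\mathbf 1\{F>0\})\big|.$$

### 2.2 Outlier Generation

The in-distribution measure $\nu$ has density $p$ with respect to $\omega$, and its inlier region is $\Omega=\{p>0\}$. For $\alpha\in(0,1)$ and $\kappa\ge1$, let $\mathcal P(\alpha,\kappa)$ consist of all $\nu$ with
$$\omega(\Omega)\le\alpha,\qquad p\le\kappa/\omega(\Omega).$$
For $\kappa=1$ these are the uniform laws on all sets of positive measure at most $\alpha$.

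A *generator* uses a bank of $n$ independent draws from $\nu$, and private randomness, to build a Markov kernel $G$ from $\mathcal Z$ to $\mathcal Z\cup\{\bot\}$. The kernel is applied to a held-out anchor $z\sim\nu$. The symbol $\bot$ means that the anchor is discarded. Given $G$, let $Q$ be the resulting sub-probability law of the output $v$ on $\mathcal Z$.

**Definition 2.1 (Minimax risk).** Let $\rho\in(0,1)$, $D\ge0$ and $a\in(0,1]$. A generator is *admissible* if the following hold for every $\nu\in\mathcal P(\alpha,\kappa)$.

1. *Anchoring:* $z\cdot v\ge\rho$ for every input $z$ and output $v\ne\bot$.
2. *Validity:* $Q$ has a density $q$ with $\mathbb E\int q\log_+(q/\|p\|_\infty)\,\mathrm d\omega\le D$.
3. *Yield:* $\mathbb EQ(\mathcal Z)\ge a$.

The minimax risk is
$$\mathcal R_{m,n}=\inf_{\text{admissible}}\ \sup_{\nu\in\mathcal P(\alpha,\kappa)}\ \frac{\mathbb EQ(\Omega)}{\mathbb EQ(\mathcal Z)}.$$

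The risk is the fraction of synthetic outliers that are in fact inliers. Validity prevents the outputs from collapsing onto a region that the decoder's prior almost never visits.

**Relation to SBOG.** With held-out anchors, the energy thresholds and semantic filter of [1] are rules for discarding, and its seed-cosine floor is the anchoring condition. A normalized Gaussian perturbation preserves $\omega$. Any selection among $M$ such proposals therefore has $q\le M\|p\|_\infty$ and is valid with $D=\log M$.

## 3 SMOG: Sinkhorn Mixing Outlier Generation

### 3.1 Outlier Sampling by Mixing

In high dimension, one bit of information about a point can be erased at negligible transport cost. SMOG finds a polynomial classifier that separates the data from the prior, erases the classifier's bit, and repeats. It then spends almost all of the cosine budget on one random perturbation.

**Definition 3.1 (Mixing kernel).** Given $S\subseteq\mathcal Z$, draw $X\sim\omega$. If $X\in S$, draw $U$ from the Sinkhorn coupling of $\omega(\cdot\mid S)$ and $\omega$, conditionally on $X$. Otherwise do the same with $S^c$. Let $X'$ be a conditionally independent copy of $X$ given $U$. Put $Y=X'$ if $|X-X'|\le m^{-1/8}$, and $Y=X$ otherwise. The kernel $M_S$ is the law of $Y$ given $X$.

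**Lemma 3.2 (Progress of one mixing step).** The kernel $M_S$ preserves $\omega$ and moves points by at most $m^{-1/8}$. If it maps a density $q$ to $q'$, then $\|q'\|_\infty\le\|q\|_\infty$ and, with $C$ universal,
$$\Big|\int_S(q-1)\,\mathrm d\omega\Big|\le\big(\|q\|_2^2-\|q'\|_2^2\big)^{1/2}+C\|q\|_\infty m^{-1/4}.$$

**Algorithm 1 (SMOG).** Put $N_k=\binom{m+k}{k}$, $J=\lfloor\min\{m^{1/16},\sqrt{n/N_k}\}\rfloor$ and $\rho_m=\rho+2m^{-1/16}$. Assume $J\ge1$ and $\rho_m<1$.

1. Split the bank into $J$ batches of size $\lfloor n/J\rfloor$.
2. For $j=0,\dots,J-1$, pass batch $j$ through $M_{S_0},\dots,M_{S_{j-1}}$ and form its empirical measure $\widehat Q_j$. Choose $S_j=\{F>0\}$ with $\deg F\le k$ to maximize $|\widehat Q_j(S_j)-\omega(S_j)|$ up to $1/J$.
3. Draw $j^\star$ uniformly from $\{0,\dots,J-1\}$.
4. Given an anchor $z$, pass it through $M_{S_0},\dots,M_{S_{j^\star-1}}$ to obtain $y$.
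5. On the sphere, let $v$ be the normalization of $\rho_m ry+\sqrt{1-\rho_m^2}\,\zeta$, with independent $r\sim\chi_m$ and $\zeta\sim N(0,I_m)$. On the cube, obtain $v$ by flipping each sign of $y$ independently with probability $(1-\rho_m)/2$.
6. Return $v$ if $y\cdot v\ge\rho+m^{-1/16}$, and $y$ otherwise.

After mixing, the data may still occupy a small set, but that set is invisible to classifiers of degree $k$. The next theorem shows that noise leaves such a set faster than it leaves a halfspace.

**Theorem 3.3 (Higher-order Borell inequality).** For every integer $k\ge0$, $\rho\in(0,1)$ and $\delta>0$, there is $\eta>0$ with the following property. In every dimension, all $[0,1]$-valued functions $f,g$ on Gaussian space with $\Delta_k(f)\le\eta$ satisfy
$$\langle f,T_\rho g\rangle\le\Gamma_{\rho^{k+1}}(\mathbb Ef,\mathbb Eg)+\delta.$$
For $k\ge1$, the same statement holds on $\{\pm1\}^m$.

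Nothing is assumed about $g$, and there is no condition on influences. The proof is in Appendix B.

**Theorem 3.4 (Guarantee for SMOG).** Fix $\rho$, $\Lambda_0\ge1$ and $k$, with $k\ge1$ on the cube. Let $m\to\infty$ and $n/m^k\to\infty$. Then SMOG is anchored, discards no anchor, and has $q\le\|p\|_\infty$ for every $p$. Uniformly over $1\le\Lambda\le\Lambda_0$ and densities $p\le\Lambda$,
$$\mathbb E\sup_{B}\Big\{Q(B)-\Lambda\,\Gamma_{\rho^{k+1}}\big(1/\Lambda,\omega(B)\big)\Big\}\longrightarrow0.$$

The supremum runs over all measurable sets. The guarantee thus holds simultaneously for the support, for density level sets, and for any independently specified inlier region.

### 3.2 Minimax Optimality

Define
$$R(\theta)=\frac{\kappa}{\alpha}\,\Gamma_\theta\Big(\frac{\alpha}{\kappa},\alpha\Big),$$
which increases continuously from $R(0)=\alpha$ to $R(1)=1$.

**Theorem 3.5 (Exact minimax risk).** Fix $\alpha,\kappa,\rho,a$ and an integer $k\ge0$. Let $m\to\infty$, with $n\ge1$ and $D\ge0$ depending on $m$.

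(a) If $n/m^k\to\infty$, with $k\ge1$ on the cube, then $\limsup\mathcal R_{m,n}\le R(\rho^{k+1})$.

(b) If $n(1+D)^{k+1}=o(m^{k+1})$, then $\liminf\mathcal R_{m,n}\ge R(\rho^{k+1})$.

When both conditions hold,
$$\boxed{\ \mathcal R_{m,n}\longrightarrow R(\rho^{k+1}).\ }$$

Appendices C and D prove the two parts. The limit does not depend on $a$ or $D$. In the worst case, keeping only a fixed fraction of promising anchors gives no gain over SMOG, and neither does ranking a bounded number of proposals.

For example, take $\alpha=0.01$, $\kappa=1$, and the cosine floor $\rho=0.7$ used in [1]. On the sphere the limit is about $0.27$ for $1\ll n\ll m$, about $0.12$ for $m\ll n\ll m^2$, and about $0.07$ for $m^2\ll n\ll m^3$.

**Corollary 3.6 (Sample complexity).** Fix $D$ and a target risk $\delta\in(\alpha,1)$. Suppose that $x=\log R^{-1}(\delta)/\log\rho$ exceeds $1$ and is not an integer. Then the least $n$ with $\mathcal R_{m,n}\le\delta$ is $\Theta(m^{\lfloor x\rfloor})$. No polynomial sample size reaches a target $\delta\le\alpha$.

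Indeed, for $k=\lfloor x\rfloor$ we have $R(\rho^{k+1})<\delta<R(\rho^k)$. By Theorem 3.5, every sequence $n\gg m^k$ eventually succeeds and every sequence $n\ll m^k$ eventually fails. The last claim holds because $R(\rho^{k+1})>\alpha$ for all $k$.

The exponent is of order $1/(1-\rho)$ as $\rho\to1$. This order persists without the validity condition, and detection is much harder.

**Proposition 3.7 (Unrestricted generators and detectors).** Work on the sphere with $\kappa=1$.

(i) For all $\alpha,\delta\in(0,1)$ there are $c>0$ and $\rho_0<1$ with the following property. If $\rho\in(\rho_0,1)$, $m$ is large and $n\le m^{c/(1-\rho)}$, then every anchored generator that discards nothing has worst-case risk above $\delta$.

(ii) For all $\alpha,\rho\in(0,1)$ there are $c>0$ and a random set $\Omega$ of measure at most $\alpha$ with the following property. With $n\le e^{cm}$ samples, every test distinguishes a fresh inlier from a uniform point with advantage $o(1)$. Yet with probability $1-o(1)$, the uniform point has cosine below $\rho$ with every point of $\Omega$.

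## 4 Conclusion

We have determined the best achievable label accuracy of anchored outlier generation for inlier regions of arbitrary shape. Data help by revealing low-degree structure, which transport removes at negligible cost. The structure that remains is at most as stable under noise as a random polynomial threshold of the next degree.

The results hold for fixed $\alpha$ and $\rho$ as $m\to\infty$, and the compactness argument gives no convergence rate. SMOG requires empirical risk minimization over polynomial classifiers and couplings of high-dimensional measures, so we make no claim about its running time. Efficient optimal generators, and the exact risk in the windows $n\asymp m^k$, remain open.

## A Related works

**Outlier synthesis.** Synthetic outliers have been placed using fitted Gaussians [2], nearest neighbors [3, 4], conformal heuristics [5] and controlled diffusions [6]. The closest analysis is that of Sun and Liu [1], whose guarantees are relative to the population version of their own score. We measure error against the true inlier region and optimize over all generators.

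**Noise stability.** Borell's inequality [7] transfers to the cube for functions of low influence [9] and for resilient functions [15], in both cases at correlation $\rho$. Mossel and Neeman [16] observe that high-dimensional balls are noise stable but uncorrelated with halfspaces. Their stability tends to that of a halfspace at correlation $\rho^2$, so Theorem 3.3 with $k=1$ shows that they are asymptotically extremal.

The decomposition behind Steps 1 and 2 of Appendix B is due to De and Servedio [18], following Kane [17]. It was applied to noise stability in [19], and limit formulations appear in [20, 21]. We reprove the form we need. What we add is the conditional use of Borell's inequality that yields $\rho^{k+1}$.

**Crossing an unknown boundary.** Concentration of measure shows that small label-changing perturbations exist [22], and membership queries find them efficiently [23]. Our generators see only positive samples. The mixing loop resembles structure removal in projection pursuit [24], and its potential argument is the one used for weak regularity [25]. Lemma D.1 uses the mutual information method of [26, 27]. A staircase at the same sample sizes is known for kernel regression [28], where it concerns squared loss and a particular family of estimators.

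## B Proof of the Higher-Order Borell Inequality

Suppose Theorem 3.3 fails for some $k,\rho,\delta$. Then there are pairs $f_i,g_i$, in dimensions $m_i$, that violate the inequality and have $\Delta_k(f_i)\to0$. We take all limits in $i$ along a fixed nonprincipal ultrafilter, so that every bounded sequence converges.

Let $\mathcal H$ be the Hilbert space of $L^2$-bounded sequences $(F_i)$, with inner product $\lim\mathbb EF_iF_i'$, modulo null sequences. Put $f=(f_i)$ and $g=(g_i)$, and let $T_\rho$ act termwise. Let $\mathcal W_j$ be the closed subspace of sequences lying in level $j$. By (F2) and Cauchy–Schwarz, multiplication is well defined and continuous on sequences whose degrees are at most any fixed bound.

**Step 1: generators.** For $j\ge1$, let $\mathcal G_j$ consist of the elements of $\mathcal W_j$ orthogonal to every product $FF'$ with $F\in\mathcal W_r$, $F'\in\mathcal W_{j-r}$ and $0<r<j$. In particular $\mathcal G_1=\mathcal W_1$. Choose an orthonormal basis of each $\mathcal G_j$, give its elements weight $j$, and call the union $\mathcal B$.

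On the cube, any two sequences of coordinate functions are equal or orthogonal in $\mathcal H$, and we include all of them in $\mathcal B$. Every other basis element of weight one is orthogonal to the sequence that selects its largest coefficient. That coefficient therefore tends to zero.

We claim that every element of $\mathcal W_j$ is a limit of polynomials in $\mathcal B$ of weighted degree at most $j$. The orthogonal complement of $\mathcal G_j$ in $\mathcal W_j$ is the closed span of the level-$j$ parts of the products $FF'$. Each such part is $FF'$ minus an element of degree below $j$. The claim follows by induction and continuity of multiplication.

The part of $T_\rho g$ above level $j$ has norm at most $\rho^{j+1}$. Hence there are distinct $Y_1,\dots,Y_\ell\in\mathcal B$, of weights $d_1,\dots,d_\ell$, and a polynomial $\Psi$ such that
$$\|T_\rho g-\Psi(Y)\|\le\delta/2.\tag{1}$$

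**Step 2: their limit law.** Let $x,x'$ be $\rho$-correlated. We claim that $(Y(x),Y(x'))$ converges in law to a vector $(\xi,\xi')$ whose pairs $(\xi_l,\xi_l')$ are independent and have correlation $\rho^{d_l}$. A pair consists of uniform signs if $Y_l$ is a coordinate sequence on the cube. Otherwise it is standard Gaussian.

A function $Y_l$ in level $j$ has a symmetric coefficient tensor $y$, which on the cube vanishes on diagonals. If $F,F'$ in levels $r,j-r$ have tensors $u,u'$, then $\mathbb E[Y_lFF']=j!\,\langle y,u\otimes u'\rangle$. View $y$ as an $m_i^r\times m_i^{j-r}$ matrix $A$, and take $u,u'$ to be its top singular vectors. They inherit the symmetry of $y$ and its vanishing on diagonals. The definition of $\mathcal G_j$ now gives $\|A\|_{\rm op}\to0$. Thus every nontrivial contraction of $y$ with itself vanishes:
$$\|A^\top A\|_{\rm HS}\le\|A\|_{\rm op}\|A\|_{\rm HS}\to0.$$

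The theorems of Nualart–Peccati and Peccati–Tudor [14, Theorems 5.2.7 and 6.2.3] state that a vector of Wiener chaos variables of fixed orders, with convergent covariance and vanishing self-contractions, is asymptotically Gaussian. Since $\mathbb E[Y_l(x)Y_{l'}(x')]\to\rho^{d_l}\mathbf 1\{l=l'\}$, this proves the claim in Gaussian space.

On the cube, the bound for $r=1$ and Step 1 show that each $Y_l$ other than a coordinate sequence has vanishing maximal influence. Delete from these $Y_l$ all monomials that contain one of the finitely many selected coordinates. This changes them by $o(1)$ in $L^2$ and makes them independent of those coordinates.

We then use the invariance principle [9, Theorem 3.18]. It concerns multilinear polynomials of bounded degree and variance in independent orthonormal ensembles on a fixed finite probability space. If the influences vanish, replacing the ensembles by Gaussians does not change the limit law. Apply it to linear combinations of the remaining $Y_l(x)$ and $Y_l(x')$, with the ensembles $\{1,x_e,(x'_e-\rho x_e)/\sqrt{1-\rho^2}\}$. This reduces the claim to the Gaussian case.

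By (F2), all moments are bounded. Expectations of continuous functions of polynomial growth therefore converge as well. The argument applies to any correlation in $(0,1)$, in particular to $\rho^2$.

**Step 3: passage to the limit space.** Let $\mu$ be the law of $\xi$, and define $\bar T_\rho\psi(\xi)=\mathbb E[\psi(\xi')\mid\xi]$. By Step 2 and density of polynomials, $\psi\mapsto\psi(Y)$ extends to an isometry $\iota:L^2(\mu)\to\mathcal H$. It is given by the same formula on bounded continuous functions.

Step 2 also gives $\iota^*T_\rho\iota=\bar T_\rho$ and $\iota^*T_\rho^2\iota=\bar T_\rho^2$. Expanding $\|T_\rho\iota\psi-\iota\bar T_\rho\psi\|^2$ shows that $T_\rho\iota=\iota\bar T_\rho$. Taking adjoints gives $\iota^*T_\rho=\bar T_\rho\iota^*$.

Put $\bar f=\iota^*f$ and $\bar g=\iota^*g$. Testing against nonnegative bounded continuous functions shows that both take values in $[0,1]$. Their means are $\lim\mathbb Ef_i$ and $\lim\mathbb Eg_i$. Since $\iota\iota^*$ is the orthogonal projection onto the range of $\iota$, (1) gives
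$$\langle f,T_\rho g\rangle\le\langle f,\iota\iota^*T_\rho g\rangle+\delta/2=\mathbb E\bar f(\xi)\bar g(\xi')+\delta/2.\tag{2}$$

**Step 4: conditioning on low degrees.** Let $\xi_{\rm lo}$ collect the coordinates of weight at most $k$, and let $Y_{\rm lo}$ be the corresponding generators. For every vector $u$, the polynomial $u\cdot Y_{\rm lo}$ has degree at most $k$. Writing a smooth compactly supported $h$ as an integral of thresholds gives
$$\big|\mathrm{Cov}\big(\bar f,h(u\cdot\xi_{\rm lo})\big)\big|\le\|h'\|_{L^1}\lim\Delta_k(f_i)=0.$$
So the image of the signed measure $(\bar f-\mathbb E\bar f)\mu$ under $\xi_{\rm lo}$ has all one-dimensional projections equal to zero. By Fourier uniqueness it vanishes, that is,
$$\mathbb E[\bar f\mid\xi_{\rm lo}]=\mathbb E\bar f.\tag{3}$$

Put $\theta=\rho^{k+1}$. The remaining coordinates are Gaussian, which on the cube uses $k\ge1$. Their correlations are at most $\theta$. Their noise operator thus factors as $T_\theta$ times the noise operator with correlations $\rho^{d_l}/\theta$. The second factor preserves means and the range $[0,1]$.

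We may therefore apply (F1) conditionally on $(\xi_{\rm lo},\xi'_{\rm lo})$. By (3) and concavity,
$$\mathbb E\bar f(\xi)\bar g(\xi')\le\mathbb E\,\Gamma_\theta\big(\mathbb E\bar f,\ \mathbb E[\bar g(\xi')\mid\xi'_{\rm lo}]\big)\le\Gamma_\theta(\mathbb E\bar f,\mathbb E\bar g).$$
Together with (2), this contradicts the choice of $f_i,g_i$. ∎

## C Analysis of the Sampler

**Proof of Lemma 3.2.** The pair $(X,X')$ is exchangeable, and the truncation event is symmetric. Hence $Y\sim\omega$. The displacement bound holds by construction.

*Transport cost.* Let $\mu$ be $\omega(\cdot\mid S)$ or $\omega(\cdot\mid S^c)$, omitting a part of measure zero. Let $c(\mu)$ be its optimal cost to $\omega$. On the cube, every coupling has relative entropy at most $m\log2$ with respect to $\mu\otimes\omega$.

On the sphere, take an optimal coupling and replace its second point by a uniform point within distance $m^{-1/2}$ of it. The second marginal is still $\omega$, and the cost is at most $2c(\mu)+1/m$. A cap of this radius has measure at least $(3\sqrt m)^{-m}$, so the relative entropy is at most $m\log(3\sqrt m)$.

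In both cases the Sinkhorn coupling has cost at most $2c(\mu)+C(\log m)/m$. The weighted average of $\mathrm{KL}(\mu\|\omega)$ over the two parts is at most $\log2$. Thus (F3) gives $\mathbb Ed(X,U)\le Cm^{-1/2}$, and Markov's inequality gives $\Pr(Y\ne X')\le Cm^{-1/4}$.

*Progress.* We have $q'(Y)=\mathbb E[q(X)\mid Y]$. Hence $\|q'\|_\infty\le\|q\|_\infty$ and
$$\mathbb E(q(X)-q'(Y))^2=\|q\|_2^2-\|q'\|_2^2.$$
Let $\chi=\mathbf 1_S-\omega(S)$. The law of $U$ is $\omega$ on both parts, so $\mathbb E[\chi(X)\mid U]=0$ and $\mathbb E\chi(X)q'(X')=0$. Therefore
$$\int_S(q-1)\,\mathrm d\omega=\mathbb E\chi(X)\big(q(X)-q'(Y)\big)+\mathbb E\chi(X)\big(q'(Y)-q'(X')\big).$$
Bound the first term by Cauchy–Schwarz and the second by $\|q\|_\infty\Pr(Y\ne X')$. ∎

**Proof of Theorem 3.4.**

*Admissibility.* Mixing moves the anchor by at most $Jm^{-1/8}\le m^{-1/16}$, so Step 6 ensures anchoring. If $y\sim\omega$, the pair $(y,v)$ in Step 5 is exchangeable. Steps 5 and 6 therefore preserve $\omega$, as do the mixing steps, and so $q\le\|p\|_\infty$.

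The law of $y\cdot v$ does not depend on $y$, and $y\cdot v=\rho_m+O_P(m^{-1/2})$. Hence Step 6 rejects $v$ with probability $o(1)$, uniformly in $p$.

*Discrepancy.* Let $q_j$ be the density after $j$ mixing steps. Let $e_j$ be the largest deviation of $\widehat Q_j$ from $q_j\omega$ over threshold sets of degree $k$. Rational coefficients suffice throughout, which settles measurability. These sets have VC dimension at most $N_k$. Given the earlier batches, the transformed batch is i.i.d. from $q_j\omega$. The VC inequality [29] gives
$$\mathbb Ee_j\le C\sqrt{N_k/\lfloor n/J\rfloor}\le CJ^{-1/2}.$$
By the choice of $S_j$ and Lemma 3.2,
$$\Delta_k(q_j)\le\big(\|q_j\|_2^2-\|q_{j+1}\|_2^2\big)^{1/2}+C\Lambda m^{-1/4}+2e_j+1/J.$$
The differences of squared norms sum to at most $\|p\|_2^2\le\Lambda$. Averaging over $j$ gives
$$\mathbb E\,\Delta_k(q_{j^\star}/\Lambda)\le CJ^{-1/2}\to0.\tag{4}$$

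*Perturbation.* On the sphere, extend functions to $\mathbb R^m$ so that they are constant along rays. Conditioning on the radius shows that this does not increase $\Delta_k$. In both spaces, uniformly in $B$,
$$Q(B)\le\langle q_{j^\star},T_{\rho_m}\mathbf 1_B\rangle+o(1).\tag{5}$$
Moreover $\|T_{\rho_m}-T_\rho\|\le\sup_j|\rho_m^j-\rho^j|\to0$.

Fix $\delta>0$. By (4), Theorem 3.3 applies to $f=q_{j^\star}/\Lambda$ with probability $1-o(1)$, for all $g=\mathbf 1_B$ at once. The expected supremum in the theorem is thus at most $\Lambda_0\delta+o(1)$. It is nonnegative because $B$ may be empty. ∎

**Proof of Theorem 3.5(a).** Put $\theta=\rho^{k+1}$. We first show that $t\mapsto\Gamma_\theta(t/\kappa,t)/t$ is nondecreasing. Its derivative has the sign of
$$I(s,t)=s\,\partial_s\Gamma_\theta+t\,\partial_t\Gamma_\theta-\Gamma_\theta$$
at $s=t/\kappa$. Write $x=\Phi^{-1}(s)$, $y=\Phi^{-1}(t)$ and $w=(y-\theta x)/\sqrt{1-\theta^2}$. Then $\partial_s\Gamma_\theta=\Phi(w)$, and
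$$\partial_sI=\frac{\varphi(w)}{\sqrt{1-\theta^2}}\left(\frac{\Phi(y)}{\varphi(y)}-\theta\,\frac{\Phi(x)}{\varphi(x)}\right).$$
This is nonnegative for $s\le t$, because $\Phi/\varphi$ is increasing. Since $I(0+,t)=0$, monotonicity follows.

Let $t=\omega(\Omega)\le\alpha$, and fix a small $t_0>0$. If $t\ge t_0$, Theorem 3.4 with $\Lambda=\kappa/t$ bounds the risk by
$$\frac\kappa t\,\Gamma_\theta(t/\kappa,t)+o(1)\le R(\theta)+o(1).$$
If $t<t_0$, then (5) and (F2) bound it by $\kappa\,t^{(1-\rho_m)/(1+\rho_m)}+o(1)$. This is below $R(\theta)$ when $t_0$ is small enough and $m$ is large. ∎

## D The Minimax Lower Bound

We prove Theorem 3.5(b). Put $K=k+1$.

**The random field.** Take an orthonormal basis of the spherical harmonics of degree $K$, or of Fourier level $K$ on the cube. It has $N\asymp m^K$ elements. Let $\phi:\mathcal Z\to\mathbb R^N$ list them, divided by $\sqrt N$. Then, uniformly,
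$$|\phi(x)|=1,\qquad\phi(x)\cdot\phi(v)=(x\cdot v)^K+O(1/m).\tag{6}$$
On the sphere this follows from the addition formula and the Gegenbauer recurrence. On the cube it follows by comparing sampling of $K$ coordinates with and without replacement.

For unit $u$ and $r\ge2$,
$$\|u\cdot\phi\|_{L^r(\omega)}\le(r-1)^{K/2}N^{-1/2}.\tag{7}$$
On the cube this is (F2). On the sphere, apply (F2) to the homogeneous extension and use $\|\chi_m^K\|_r\ge\|\chi_m^K\|_2$.

Let $W\sim N(0,I_N)$ and $H=W\cdot\phi$. Fix $0<t<\alpha$. Take $s=t$ if $\kappa=1$, and $t/\kappa<s\le t$ otherwise. Define
$$A=\{H\le\Phi^{-1}(s)\},\qquad B=\{H\le\Phi^{-1}(t)\}.$$
Independent uniform points are asymptotically orthogonal. By (6) and a second moment computation, $\omega(A)\to s$ and $\omega(B)\to t$ in probability.

**The prior on instances.** With probability $1-o(1)$, we have $\omega(A)\ge s/2$ and $\omega(B)\le\min\{\alpha,\kappa\,\omega(A)\}$. On this event put
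$$p=\Big(1-\frac1m\Big)\frac{\mathbf 1_A}{\omega(A)}+\frac1m\,\frac{\mathbf 1_B}{\omega(B)},$$
so that $\Omega=B$. Otherwise let $\nu$ be uniform on a fixed set of measure in $[s/2,\alpha]$. In all cases $\nu\in\mathcal P(\alpha,\kappa)$ and $p\le\Lambda:=2/s$. Moreover,
$$\mathbb E\|p-\mathbf 1_A/s\|_1\to0.\tag{8}$$

Let $\mathcal O$ denote the bank together with the generator's private randomness. Comparing the law of the bank with $\omega^{\otimes n}$ bounds the mutual information by $I(W;\mathcal O)\le n\log\Lambda$.

**Lemma D.1 (Decoupling).** Let $\pi$ be a measure on $\mathcal Z^2$ of mass at most one, determined by $\mathcal O$. Suppose both marginals are at most $L\omega$, where $L\ge1$ and $n(1+\log L)^K=o(m^K)$. Then
$$\mathbb E\int\mathbf 1_A(x)\mathbf 1_B(v)\,\mathrm d\pi=\mathbb E\int\Gamma_{\phi(x)\cdot\phi(v)}(s,t)\,\mathrm d\pi+o(1).$$

*Proof.* Let $\psi:\mathbb R^2\to\mathbb R$ be bounded and Lipschitz. For fixed $\pi$, consider
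$$F_\pi(w)=\int\psi\big(w\cdot\phi(x),w\cdot\phi(v)\big)\,\mathrm d\pi.$$
By Hölder's inequality and (7), the integral of $|u\cdot\phi|$ against either marginal is at most $L^{1/r}(r-1)^{K/2}N^{-1/2}$. Taking $r=2+\log L$ shows that $F_\pi$ has Lipschitz constant at most $\ell=C_\psi(1+\log L)^{K/2}N^{-1/2}$.

By Gaussian concentration, $F_\pi$ is $\ell^2$-subgaussian under the prior. Let $W'$ be an independent copy of $W$. Apply the Donsker–Varadhan inequality to the posterior of $W$ given $\mathcal O$, and average. This gives
$$|\mathbb EF_\pi(W)-\mathbb EF_\pi(W')|\le\ell\sqrt{2I(W;\mathcal O)}\to0.$$

Now sandwich the indicator of the quadrant between two Lipschitz functions. Choose them to differ only where a coordinate is within $\epsilon$ of its threshold. Under $W'$ each coordinate is standard normal, so their expected integrals differ by $O(\epsilon)$. Let $\epsilon\to0$. ∎

**Removing concentrated outputs.** Fix an admissible generator, and put $\pi(\mathrm dx,\mathrm dv)=\omega(\mathrm dx)G(x,\mathrm dv)$ on $\mathcal Z^2$. Expectations now include the prior.

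Let $E$ be any set determined by $\mathcal O$. Apply Lemma D.1, with $L=1$, to the measure $G(x,E)\,\omega(\mathrm dx)$ placed on the diagonal. Since $A\subseteq B$ and $\Gamma_1(s,t)=s$, (8) gives
$$\mathbb EQ(E)=\mathbb E\pi(\mathcal Z\times E)+o(1).\tag{9}$$

Fix $\lambda>0$ and put $L=e^{\lambda(1+D)}$. The Lebesgue decomposition of the second marginal of $\pi$ gives a set $E$, determined by $\mathcal O$, such that $\omega(E)\le1/L$ and the marginal is at most $L\omega$ off $E$. Split $Q(E)$ according to whether $q\le\sqrt L\,\|p\|_\infty$. Validity gives
$$\mathbb EQ(E)\le\frac{\Lambda}{\sqrt L}+\frac{2D}{\log L}\le\Lambda e^{-\lambda/2}+\frac2\lambda=:\epsilon_\lambda.\tag{10}$$

**Conclusion.** Let $\pi'$ be the restriction of $\pi$ to $v\notin E$. Lemma D.1 applies to $\pi'$ because $n(1+D)^K=o(m^K)$. By anchoring and (6), $\phi(x)\cdot\phi(v)\ge\rho^K-o(1)$ almost everywhere under $\pi'$. Using (8), the lemma, and then (9) and (10), we obtain
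$$\begin{aligned}\mathbb EQ(\Omega)&\ge\frac1s\,\mathbb E\int\mathbf 1_A(x)\mathbf 1_B(v)\,\mathrm d\pi'-o(1)\\&\ge\frac{\Gamma_{\rho^K}(s,t)}{s}\,\mathbb E\pi'(\mathcal Z^2)-o(1)\\&\ge\frac{\Gamma_{\rho^K}(s,t)}{s}\,\mathbb EQ(\mathcal Z)-\epsilon_\lambda-o(1).\end{aligned}$$
The left side is at most the worst-case risk times $\mathbb EQ(\mathcal Z)$, and $\mathbb EQ(\mathcal Z)\ge a$. All error terms are uniform over generators. Hence
$$\liminf\mathcal R_{m,n}\ge\Gamma_{\rho^K}(s,t)/s-\epsilon_\lambda/a.$$
Let $\lambda\to\infty$, $t\to\alpha$ and $s\to\alpha/\kappa$. ∎

## E Comparison of Sample Complexity

**Proof of Proposition 3.7(i).** Smooth the indicator of a half-line and add a small positive floor. This gives a smooth $g:\mathbb R\to[\eta,1]$, with $\eta>0$ and bounded derivative, such that a standard normal $\xi$ satisfies
$$\mathbb Eg(\xi)<\alpha,\qquad\mathbb Eg(\xi)^2/\mathbb Eg(\xi)>(1+\delta)/2.$$
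Let $\beta\ge1$ bound $|g'/g|$, and hence $|g'|$. Fix a small $c_0>0$ and assume $1-\rho\le c_0$. Put $j=\lfloor c_0/(1-\rho)\rfloor$ and $K=2j+1$. We treat $n\le m^{j/3}$, which gives the claim with $c=c_0/6$.

Let $H(x)=\langle W,x^{\otimes K}\rangle$ for a standard Gaussian tensor $W$, and put $Z=\int g(H)\,\mathrm d\omega$. As in Appendix D, $Z\to\mathbb Eg(\xi)$ and $\int g(H)^2\,\mathrm d\omega\to\mathbb Eg(\xi)^2$ in probability.

*Reduction to a smooth density.* Partition the sphere into small cells. Form $\Omega$ by keeping each cell independently, with probability equal to the value of $g(H)$ at a fixed point of the cell. Let the cell diameters tend to zero with $m,n$ fixed. Then $\omega(\Omega)\to Z$ in probability.

Write $x_0$ for the anchor and $x_1,\dots,x_n$ for the bank. The risk is $\omega(\Omega)^{-n-1}$ times the integral of $\mathbf 1_\Omega(v)\prod_{i=0}^n\mathbf 1_\Omega(x_i)$ against $\omega^{\otimes(n+1)}$ and the generator's kernel. Given $W$, the expectation of this product is at least the product of the expectations, because coinciding cells only increase it.

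The worst-case risk is therefore at least $\mathbb Eg(H(v))-o(1)$, computed in the model where $x_0,\dots,x_n$ are i.i.d. with density $g(H)/Z$ given $W$. The $o(1)$ accounts for the event $\omega(\Omega)>\alpha$.

*The posterior.* This density is at most $1/\eta$. So with probability $1-o(1)$, all distinct pairs satisfy $|x_i\cdot x_{i'}|\le m^{-1/3}$. Condition on such points and on $v$. The posterior of $W$ is the Gaussian prior tilted by $e^{\ell}$, where
$$\ell=\sum_{i=0}^n\log g(H(x_i))-(n+1)\log Z.$$

Put $u=v^{\otimes K}-x_0^{\otimes K}$. Anchoring gives $|u|^2\le2K(1-\rho)\le6c_0$ and $|v-x_0|^2\le2c_0$. By Gershgorin's theorem, the Gram matrix of $x_1^{\otimes j},\dots,x_n^{\otimes j}$ has norm at most $2$. Hence $\sum_{i\ge1}(v\cdot x_i)^{2j}\le2$, and
$$\sum_{i\ge1}|v\cdot x_i|^K\le2\max_{i\ge1}|v\cdot x_i|\le2|v-x_0|+o(1).$$
Also $\sum_{i\ge1}|x_0\cdot x_i|^K=o(1)$, and $(n+1)|\partial_u\log Z|=O(nm^{-K/2})=o(1)$. Thus, for every $W$,
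$$|\partial_u\ell|\le b:=\beta\big(|u|+2|v-x_0|\big)+o(1).$$

Let $h=\langle W,u\rangle=H(v)-H(x_0)$. Gaussian integration by parts under the posterior gives $\mathbb Eh^2=|u|^2+\mathbb E[h\,\partial_u\ell]$. It follows that $\|h\|_2\le|u|+b\le8\beta\sqrt{c_0}+o(1)$. Removing the conditioning,
$$\mathbb Eg(H(v))\ge\mathbb Eg(H(x_0))-8\beta^2\sqrt{c_0}-o(1).$$
The first term on the right tends to $\mathbb Eg(\xi)^2/\mathbb Eg(\xi)$. For small $c_0$ and large $m$, the right side exceeds $\delta$ by a fixed margin. ∎

**Proof of Proposition 3.7(ii).** This is the usual birthday argument. Take $0<c<\rho^2/24$. Let $\Omega$ be a union of $M=\lceil e^{3cm}\rceil$ equal caps with independent uniform centers. Choose their radius below $\rho/2$, and so small that they have total measure at most $\alpha$ and are disjoint with probability $1-o(1)$.

Since $(n+1)^2/M\to0$, the bank and a fresh inlier fall in distinct caps with probability $1-o(1)$. Their joint law is thus within $o(1)$ of $\omega^{\otimes(n+1)}$ in total variation. The same holds for the bank and an independent uniform point, so no test separates the two cases.

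Finally, the uniform point has cosine at least $\rho/2$ with some center with probability at most $Me^{-m\rho^2/8}=o(1)$. Outside this event, its cosine with every point of $\Omega$ is below $\rho$. ∎
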